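# No Constant Cost Advantage Guarantees a Stable Solution of the Competitive Facility Location Problem with Site-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the discrete competitive facility location problem in which each client has an arbitrary linear order on the sites and the fixed costs depend on the site. A solution of the leader firm is *stable* if each of its facilities covers its own fixed cost and no facility of the follower firm could do so. We ask how much cheaper than the follower the leader must be for a stable solution to exist. We prove that no constant factor suffices: for every positive integer $K$, there is an instance without a stable solution in which the follower pays $K$ times as much as the leader at every site. Two values of the leader's cost are enough for this. For $m$ sites, the factor needed in the worst case is $\Omega((\log\log m)^{1/4})$ and $O(\log^2 m)$. For each fixed integer factor $K\ge 2$, deciding whether a stable solution exists is NP-complete. The upper bound also holds when all sites have the same costs, but the lower bound is not claimed for that case.

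Key words: *competitive facility location, stable solution, entry deterrence, fixed cost, client preferences, digraph of large girth*

## INTRODUCTION

In the competitive location model of Beresnev [4], the leader firm opens facilities, the follower firm answers with its own, and each client goes to the open facility that he ranks highest. Neither firm has a prescribed number of facilities. Each pays fixed costs, which may vary with the site and with the firm. In one of the two settings of [4], every facility of the follower must cover its own cost. The main concern of [4] is to bound what the leader can achieve. The complexity of the leader's problem was later studied by Mel'nikov [10].

The starting point of [4] is the model of Dobson and Karmarkar [6], who look for a *stable* set of facilities: every open facility is economically viable, and no competitor can open a viable one. Such a set lets the leader keep the whole market without running any facility at a loss. If the firms have equal costs, cyclic preferences on three sites can already rule out a stable set. One would expect this obstacle to vanish once the leader is sufficiently more efficient than the follower. The present paper shows that it does not.

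Two lines of earlier work bear on the question. The first concerns approximately stable committees. In location terms, the theorem of Jiang, Munagala, and Wang [9] says that a constant cost advantage lets the leader prevent entry and make a profit *in total*. Better constants are given in [5, 11, 12]. These results do not control the income of an individual facility.

The second line is the work of Fish, Gonczarowski, and Hart [8] on stable menus of public goods. Their problem is ours with the same costs at all sites. They obtained a constant lower bound and a linear upper bound on the required ratio of costs, and asked how this ratio grows with the number $m$ of goods. Fish [7] improved the two bounds to about $8/3$ and $m/2+\log_2(m+1)$. We know of no earlier unbounded lower bound or sublinear upper bound, for either equal or site-dependent costs.

Our main result is that the required ratio is unbounded for the site-dependent costs of [4]. In our construction, opening an expensive facility ruins a cheap one and releases its clients. The released income is only a small fraction of the cost of the expensive facility. However, an entrant can collect a share of the clients released by every open expensive facility, and these shares add up like a harmonic series. We also prove that a ratio of order $\log^2 m$ always suffices.

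Section 1 defines stable solutions and relates them to the problems of [4]. Section 2 contains two lemmas on digraphs. In Section 3, we construct the instances without stable solutions, transfer them to networks, and deduce NP-completeness. Section 4 gives the upper bound. The last section draws consequences for the leader's problem and states what remains open.

## 1. FORMULATION OF THE STABILITY PROBLEM

We use the following notation:

$I$ is the set of sites, and $m=|I|$;

$J$ is the finite set of clients;

$b_j\ge 0$ is the income from client $j$; we put $b(U)=\sum_{j\in U}b_j$ and $B=b(J)$;

$\prec_j$ is the linear order of client $j$ on $I$, where $i\prec_j k$ means that $j$ prefers $i$ to $k$, and $i\preccurlyeq_j k$ allows $i=k$;

$f_i>0$ and $g_i>0$ are the fixed costs of the leader and the follower at site $i$; we put $f(X)=\sum_{i\in X}f_i$.

For $X\subseteq I$, we write $i\prec_j X$ if $i\prec_j k$ for all $k\in X$. This holds vacuously when $X=\varnothing$. Put

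$$r_i(X)=b\big(\{j\in J\mid i\preccurlyeq_j k\ \text{ for all } k\in X\}\big).$$

If $i\in X$, then $r_i(X)$ is the income of facility $i$ when the set $X$ is open. If $i\notin X$, it is the income that a single entrant at $i$ would obtain.

Call $X$ *viable* if

$$r_i(X)\ge f_i,\qquad i\in X, \tag{1}$$

and *deterring* if

$$r_i(X)<g_i,\qquad i\in I\setminus X. \tag{2}$$

A set satisfying both (1) and (2) is a *stable solution*.

If the follower answers $X$ with $Z\subseteq I\setminus X$, then its facility $i\in Z$ earns $r_i(X\cup Z)\le r_i(X)$. Hence, when each facility of the follower must cover its cost, (2) says exactly that $Z=\varnothing$ is the only feasible answer. When the follower maximizes profit, (2) makes $Z=\varnothing$ the only optimal answer. In both settings of [4], a nonempty deterring set therefore brings the leader the profit $B-f(X)$.

We say that the leader has *cost advantage* $K\ge1$ if $g_i\ge Kf_i$ for all $i\in I$. Let $\kappa(m)$ be the infimum of those $K$ for which every instance with at most $m$ sites and cost advantage $K$ has a stable solution.

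It is convenient to describe some instances by *partial lists*, where a client uses only the sites on his list. Such an instance can be completed as follows. Add a site $0$ with $f_0=2$ and $g_0=2K$, and a client of income $2K+1$ who ranks it first. Append $0$ to every other list, and put all unlisted sites after $0$ in any order. Every deterring set of the new instance contains $0$. Moreover, $X\cup\{0\}$ is viable (deterring) in the new instance if and only if $X$ is viable (deterring) in the old one. Thus, partial lists cost only one additional site.

## 2. AUXILIARY DIGRAPHS

All digraphs below are finite and have no parallel arcs, and all cycles are directed. We need a digraph without short cycles in which every small set of vertices has a common out-neighbor. The existence of such digraphs is known; see Anbalagan et al. [2]. We give a direct construction because we need a bound on the size.

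**Lemma 1.** *For all integers $s\ge2$ and $L\ge1$, there is a digraph $\Gamma$ with vertex set $V$ such that*

(a) *$\Gamma$ has no cycle of length at most $L$, and in particular no loop;*

(b) *for every $S\subseteq V$ with $|S|\le s$, there is $w\in V\setminus S$ with $v\to w$ for all $v\in S$;*

(c) $\log_2|V|\le (L+1)s^{L+1}$.

*Proof.* Take $Q=1+s+\dots+s^L$ colors. A vertex $v$ is a sequence $(A_0(v),\dots,A_L(v))$ of sets of colors such that $|A_0(v)|=1$ and

$$|A_d(v)|\le s^d,\qquad A_0(v)\cap A_d(v)=\varnothing,\qquad d=1,\dots,L.$$

Draw the arc $v\to w$ if $A_{d-1}(v)\subseteq A_d(w)$ for all $d=1,\dots,L$.

A cycle of length $\ell\le L$ through $v$ would give $A_0(v)\subseteq A_\ell(v)$, which is excluded. This proves (a).

Given $S$, put $A_d(w)=\bigcup_{v\in S}A_{d-1}(v)$ for $d=1,\dots,L$. Then $|A_d(w)|\le s^d$, so some color lies in none of these sets. Let $A_0(w)$ consist of this color. We obtain a vertex $w$ with $v\to w$ for all $v\in S$. Since there are no loops, $w\notin S$. This proves (b).

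Finally, $|V|\le 2^{Q(L+1)}$ and $Q\le s^{L+1}$, which gives (c). □

For a digraph $\Gamma$ with out-degrees $d(v)$, put

$$\varphi(\Gamma)=\sum_v\frac1{1+d(v)}.$$

Let $H_k=1+1/2+\dots+1/k$ and $H_0=0$. The next lemma is due to Aharoni et al. [1] for digraphs without sinks. We include that argument and add the case with sinks.

**Lemma 2.** *If a digraph $\Gamma$ has $k$ vertices and no cycle of length at most $L$, where $L\ge1$, then*

$$\varphi(\Gamma)\ge\min\{H_k,\ (L+1)/2\}.$$

*Proof.* Deleting a vertex $v$ changes $\varphi$ by

$$\Delta(v)=\varphi(\Gamma-v)-\varphi(\Gamma)=-\frac1{1+d(v)}+\sum_{u:\,u\to v}\frac1{d(u)(1+d(u))}.$$

When we sum over $v$, the positive and negative terms of each vertex of nonzero out-degree cancel. Hence,

$$\sum_v\Delta(v)=-\sigma, \tag{3}$$

where $\sigma$ is the number of sinks.

We first show by induction on $k$ that $\varphi(\Gamma)\ge(L+1)/2$ if $k\ge1$ and $\sigma=0$. Call a vertex *essential* if it is the only out-neighbor of some vertex.

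If all $k$ vertices are essential, then $k$ distinct vertices have out-degree one, and so $\varphi(\Gamma)=k/2$. A nonempty digraph without sinks has a cycle. Therefore $k\ge L+1$, as required.

Suppose that some vertex is not essential. Each essential vertex $v$ satisfies $\Delta(v)\ge-1/2+1/2=0$. By (3), some nonessential vertex $v$ has $\Delta(v)\le0$. The digraph $\Gamma-v$ is nonempty and has no sinks, so $\varphi(\Gamma)\ge\varphi(\Gamma-v)\ge(L+1)/2$.

We now prove the lemma by induction on $k$. The case $k=0$ is trivial, and the case $\sigma=0$ has been treated. If $\sigma\ge1$, then (3) gives a vertex $v$ with $\Delta(v)\le-1/k$. Consequently,

$$\varphi(\Gamma)\ge\frac1k+\min\{H_{k-1},(L+1)/2\}\ge\min\{H_k,(L+1)/2\}.\qquad\square$$

## 3. LOWER BOUND ON THE REQUIRED COST ADVANTAGE

Fix an integer $K\ge1$ and put

$$R=2K^2,\qquad s=3^R,\qquad L=2R.$$

Let $\Gamma$ be the digraph of Lemma 1, and let $N^+(v)$ be the set of out-neighbors of $v$.

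For each $v\in V$, we introduce a *large* site, also denoted by $v$, and a *small* site $v'$. Their costs are

$$f_v=2K+2,\qquad g_v=Kf_v=2K+R,\qquad f_{v'}=2,\qquad g_{v'}=Kf_{v'}=2K.$$

The clients and their partial lists are given in the table. Each group has one client for every ordering indicated, and its income is divided equally among these clients.

| Clients | Total income | List, best site first |
|---|---|---|
| The anchor client of $v$, for each $v\in V$ | $2K$ | $v$, then $v'$ |
| The local group of $v$, for each $v\in V$ | $1$ | $v'$, then an ordering of the large sites in $N^+(v)$ |
| The common group | $s$ | an ordering of all large sites |

Suppose that this instance has a stable solution $X$. Let $S\subseteq V$ be the set of large sites in $X$, and put $k=|S|$.

**Lemma 3.** *A small site $v'$ belongs to $X$ if and only if $v\notin S$. Moreover, $k\le s$.*

*Proof.* Only the anchor client and the local group of $v$ list the site $v'$. If $v\notin S$, then $r_{v'}(X)=2K+1>g_{v'}$, and (2) gives $v'\in X$. If $v\in S$, then $r_{v'}(X)=1<f_{v'}$, and (1) gives $v'\notin X$.

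It follows that, for $v\notin S$, the anchor client and the local group of $v$ are served by $v'$. Thus, the facilities in $S$ share at most $k$ anchor clients, $k$ local groups, and the common group. Summing (1) over $S$, we get

$$(2K+2)k\le 2Kk+k+s,$$

that is, $k\le s$. □

By Lemma 1(b), there is a large site $w\notin S$ such that $v\to w$ for all $v\in S$. We compute the income of an entrant at $w$.

The entrant receives $2K$ from its own anchor client. In the common group, $w$ precedes all sites of $S$ in the fraction $1/(k+1)$ of the orderings, which yields $s/(k+1)$.

Now let $v\in S$, and let $d_S(v)=|N^+(v)\cap S|$. By Lemma 3, the site $v'$ is closed. Hence, the local group of $v$ has exactly $d_S(v)$ open sites on its lists. Since $w\in N^+(v)$, this group brings the entrant $1/(1+d_S(v))$.

Writing $\Gamma[S]$ for the subgraph induced by $S$, we obtain

$$r_w(X)\ge 2K+\frac{s}{k+1}+\varphi(\Gamma[S]). \tag{4}$$

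Apply Lemma 2 to $\Gamma[S]$. If $\varphi(\Gamma[S])\ge(L+1)/2$, then the last term of (4) already exceeds $R$. Otherwise, $\varphi(\Gamma[S])\ge H_k\ge\ln(k+1)$. The inequality $z\ge1+\ln z$ with $z=s/(k+1)$ then gives

$$\frac{s}{k+1}+\varphi(\Gamma[S])\ge1+\ln s>R.$$

In both cases, $r_w(X)>2K+R=g_w$, contrary to (2). So the instance has no stable solution.

After the lists are completed as in Section 1, there are $m=2|V|+1$ sites. By Lemma 1(c),

$$\log\log m=O(L\log s)=O(K^4).$$

Since $\kappa$ is nondecreasing, we have established our main result.

**Theorem 1.** *For every integer $K\ge1$, there is an instance with $f_i\in\{2,\,2K+2\}$ and $g_i=Kf_i$ for all $i\in I$ that has no stable solution. Its number of sites satisfies $\log\log m=O(K^4)$. Consequently, there is an absolute constant $c>0$ such that, for all sufficiently large $m$,*

$$\kappa(m)\ge c\,(\log\log m)^{1/4}.$$

Every violation of (2) found in the proof is strict. The theorem therefore remains true if the follower enters only when it makes a positive profit.

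**Networks.** Stable solutions can also fail to exist, for every $K$, in the network problems of [4]. There, each vertex is both a site and a client, and preferences are given by shortest paths.

Take the complete bipartite graph on the clients and the sites of the completed instance. If site $i$ has position $p$ in the order of client $j$, give the edge $ij$ the length $m+p$. Any other path between $i$ and $j$ has at least three edges and is longer than $2m$. So the distances reproduce the given orders.

Give the site vertices zero income. Give the client vertices the leader's cost $B+1$ and the follower's cost $K(B+1)$. A client vertex belongs to no viable set and never violates (2). Hence, the network instance has no stable solution either.

**Complexity.** Theorem 1 also supplies a gadget for a hardness proof. Fix an integer $K\ge2$ and delete the clients of the above instance one at a time. When no clients remain, the empty set is stable. Hence, there are an instance $P$ and a client $j^*$ such that $P$ has no stable solution but $P-j^*$ has one. The size of $P$ depends only on $K$.

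Consider a CNF formula with $q$ clauses, and choose an integer $F>qb_{j^*}$. For each variable $z$, introduce two literal sites $z$ and $\bar z$, each with the leader's cost $F$ and the follower's cost $KF$. Introduce also one client of income $F$ with the list $z,\bar z$. For each clause, take a separate copy of $P$ and put the literals of the clause at the head of the list of its client $j^*$.

Suppose that the resulting instance has a stable solution. It cannot contain both $z$ and $\bar z$, since $\bar z$ would then earn at most $qb_{j^*}<F$. It contains a literal of each clause, since otherwise its restriction to the corresponding copy would be stable for $P$. So the formula is satisfiable.

Conversely, given a satisfying assignment, open the true literals and a stable solution of $P-j^*$ in each copy. All copies of $j^*$ go to literal sites, so (1) and (2) hold inside the copies. Each open literal earns at least $F$, and each closed literal would earn less than $2F\le KF$. This solution is stable.

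Conditions (1) and (2) can be checked in polynomial time, and we obtain

**Theorem 2.** *For every fixed integer $K\ge2$, it is NP-complete to decide whether an instance with rational data, site-dependent costs, and $g_i=Kf_i$ for all $i\in I$ has a stable solution.*

## 4. UPPER BOUND ON THE REQUIRED COST ADVANTAGE

We first disregard viability and show that any set of clients can be defended cheaply. Up to the constant, the next lemma is a special case of the theorem of [9]. We give a proof for completeness. It combines the repeated sampling of [9] with a fixed point argument of the kind used in [5, 12].

**Lemma 4.** *For every $U\subseteq J$ and $\theta>0$, there is $Y\subseteq I$ such that $f(Y)\le48\,b(U)/\theta$ and*

$$b(\{j\in U\mid i\prec_j Y\})\le\theta f_i,\qquad i\in I.$$

*Proof.* Clients of zero income may be discarded. If none remain, take $Y=\varnothing$. Otherwise, put $W=b(U)$ and fix $\eta>0$. For $x\in\mathbb R_+^I$, define

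$$x^j(i)=\sum_{k\preccurlyeq_j i}x_k,\qquad h_i(x)=\sum_{j\in U}b_je^{-x^j(i)}.$$

Since $0<h_i(x)\le We^{-x_i}$, the continuous map

$$x_i\mapsto\max\Big\{0,\ x_i+\ln\frac{h_i(x)}{\eta f_i}\Big\},\qquad i\in I,$$

sends the box $\prod_i[0,\max\{0,\ln(W/(\eta f_i))\}]$ into itself. By the Brouwer theorem, it has a fixed point $x$. At this point $h_i(x)\le\eta f_i$ for all $i$, with equality whenever $x_i>0$. Therefore,

$$\eta\sum_{i\in I}f_ix_i=\sum_{j\in U}b_j\sum_{i\in I}x_ie^{-x^j(i)}\le W, \tag{5}$$

because each inner sum is a lower Riemann sum of $e^{-z}$ over a segment of $[0,\infty)$.

The set $T_j=\{i\mid x^j(i)\le1\}$ is an initial segment of the order $\prec_j$. For every $i$,

$$b(\{j\in U\mid i\in T_j\})\le e\,h_i(x)\le3\eta f_i. \tag{6}$$

Form a random set $Y'$ by including each site $i$ independently with probability $1-e^{-3x_i}$. Call $j\in U$ *settled* if every site $i$ with $i\prec_j Y'$ lies in $T_j$.

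If $T_j=I$, then $j$ is always settled. Otherwise, let $k$ be the best site for $j$ outside $T_j$. The client is settled as soon as $Y'$ contains $k$ or a site that he prefers to $k$. This fails with probability $e^{-3x^j(k)}<e^{-3}$.

By the Markov inequality, the income of the unsettled clients exceeds $W/4$ with probability at most $4e^{-3}<1/4$. By (5), the expectation of $f(Y')$ is at most $3W/\eta$, so $f(Y')>4W/\eta$ with probability at most $3/4$. Fix an outcome in which neither event occurs.

Repeat the construction for the unsettled clients with $\eta/2$, then with $\eta/4$, and so on. There are finitely many clients, so all of them are eventually settled. Let $Y$ be the union of the chosen sets. Then

$$f(Y)\le\frac{4W}{\eta}\Big(1+\frac12+\frac14+\cdots\Big)=\frac{8W}{\eta}.$$

If $i\prec_j Y$, then $i\in T_j$ in the round in which $j$ was settled. Summing (6) over the rounds bounds the income of these clients by $6\eta f_i$. It remains to take $\eta=\theta/6$. □

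To achieve viability, we close unprofitable facilities and use Lemma 4 to defend the clients that they release. Each application of the lemma may leave an entrant at $i$ a further $\theta f_i$. We therefore merge released groups of similar size and defend them again, as in the logarithmic method of Bentley and Saxe [3]. A deletion rule makes the resulting bound independent of the spread of the costs.

Put

$$\theta=C_0\log_2(2m),\qquad K=\theta(\log_2m+7),\qquad M=m^2K\theta,\qquad\Lambda=2\ln(3eM).$$

Since $\Lambda=O(\log(2m)+\log C_0)$, we can choose the absolute constant $C_0\ge1$ so that, for all $m$,

$$\theta\ge250\Lambda. \tag{7}$$

The procedure maintains a set $X$ of open sites and a collection of *records*. A record $\tau$ consists of a set of clients and a weight $w_\tau>0$ that is at least their total income. A client may appear in several records. The records are partitioned into *batches*. A batch $G$ has the weight $w(G)=\sum_{\tau\in G}w_\tau$ and the *rank* $\lfloor\log_2w(G)\rfloor$.

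To *process* a batch $G$ of weight $W$ means the following:

1. Apply Lemma 4 to the set of all clients appearing in $G$. Add to the resulting set all sites with $f_i\le W/(m\theta)$, and call the union $Y_G$.
2. Replace $X$ by $X\cup Y_G$.
3. Delete from $G$ all records of weight at most $W/M$. Discard $G$ if it becomes empty.

By (7), the sites opened in this way cost

$$f(Y_G)\le\frac{49W}{\theta}\le\frac{W}{5\Lambda}. \tag{8}$$

The procedure consists of a preliminary step and a sequence of main steps. At the preliminary step, we apply Lemma 4 to $J$ and open the resulting set $Y_0$. There are no records yet. Each main step is of one of two kinds.

*Merging.* If two batches have the same rank, replace them by their union and process it.

*Closing.* If all ranks are distinct and some $i\in X$ has $r_i(X)<f_i$, remove $i$ from $X$. Create a record of weight $f_i$ containing the clients that $i$ was serving. Make this record a new batch and process it.

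The procedure stops when neither step applies.

**Lemma 5.** *The procedure stops after finitely many steps.*

*Proof.* By the deletion rule, between steps every record $\tau$ of a batch $G$ satisfies $w_\tau>w(G)/M$. Hence, the quantity

$$\Phi=f(X)+\frac1\Lambda\sum_G\sum_{\tau\in G}w_\tau\ln\frac{3eMw_\tau}{w(G)}$$

is nonnegative. We show that each step lowers it by a fixed amount.

Consider the closing of a site $i$. Its removal lowers $\Phi$ by $f_i$, and the new record raises $\Phi$ by $f_i/2$. By (8), processing adds at most $f_i/(5\Lambda)$, and it deletes no record. Since $\Lambda\ge2$, the net decrease is at least $f_i/(5\Lambda)$.

Consider the merging of two batches of total weight $W$. Their ranks are equal, so each has weight between $W/3$ and $2W/3$. Forming the union thus lowers the double sum by at least $W\ln(3/2)>2W/5$. Opening $Y_G$ raises $\Phi$ by at most $W/(5\Lambda)$.

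It remains to account for the deletions in this step. Let $W'$ be the weight that survives. Every record of the union has $w_\tau>W/(3M)$, so its term in the double sum is at least $w_\tau$. The deleted terms therefore total at least $W-W'$. The surviving terms, if any, grow in total by $W'\ln(W/W')\le W-W'$. Thus, the deletions do not increase $\Phi$.

Each step lowers $\Phi$ by at least $\min_if_i/(5\Lambda)$, which proves the lemma. □

From now on, $X$ denotes the final set. It is viable by the stopping rule.

**Lemma 6.** *For every $i\notin X$, we have $r_i(X)<Kf_i$.*

*Proof.* We use induction over the sites in increasing order of $f_i$. Divide the clients $j$ with $i\prec_j X$ into three classes.

The first class consists of those who have $k\prec_j i$ for some site $k$ with $f_k\le f_i/(mK)$. In this case $k\prec_j X$, so $k\notin X$. The induction hypothesis gives $r_k(X)<Kf_k\le f_i/m$. Summing over $k$, we see that this class has income at most $f_i$.

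The second class consists of the other clients with $i\prec_j Y_0$. By Lemma 4, its income is at most $\theta f_i$.

Let $j$ belong to neither class. Some site $k\preccurlyeq_j i$ was open after the preliminary step, and no such site is open at the end. Consider the last moment at which such a site was open. The next change of the open set closes the only open site $k\preccurlyeq_j i$, and this site was serving $j$. So $j$ enters a record $\tau$ of weight $f_k$. Since $j$ is not in the first class,

$$w_\tau>\frac{f_i}{mK}. \tag{9}$$

By the choice of the moment, every set $Y_G$ opened afterwards satisfies $i\prec_j Y_G$. In particular, it does not contain $i$.

The record $\tau$ is never deleted. Indeed, its deletion from a batch $G$ of weight $W$ would require $W\ge Mw_\tau>m\theta f_i$ by (9), and then $Y_G$ would contain $i$. Hence, $j$ appears in a final batch $G$, and $i\prec_j Y_G$ for the set $Y_G$ opened when that batch was processed.

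By Lemma 4, the clients assigned in this way to a final batch $G$ have income at most $\min\{\theta f_i,w(G)\}$. The weight of $G$ at the time of processing was at least its final weight $w(G)$. So if $w(G)\ge m\theta f_i$, then $i\in Y_G$ and no clients are assigned to $G$.

The final batches have distinct ranks. At most $\log_2m+2$ of them have weights in $[\theta f_i,\,m\theta f_i)$. Those of weight below $\theta f_i$ have total weight less than $3\theta f_i$. Adding up the three classes, we find

$$r_i(X)<f_i+\theta f_i+(\log_2m+5)\theta f_i\le Kf_i.\qquad\square$$

Lemmas 5 and 6 yield

**Theorem 3.** *There is an absolute constant $C$ such that every instance with $m$ sites and*

$$g_i\ge C\log_2^2(2m)\,f_i,\qquad i\in I,$$

*has a stable solution. Thus, $\kappa(m)=O(\log^2m)$, independently of the number of clients, their incomes, and the spread of the costs.*

This is an existence theorem. We do not claim that the procedure runs in polynomial time.

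## 5. CONSEQUENCES FOR THE LEADER'S PROBLEM AND OPEN QUESTIONS

Suppose that the leader has cost advantage $K$. Apply Lemma 4 with $U=J$ and let $\theta$ increase to $K$. Each resulting set is deterring, and there are only finitely many sets of sites. Hence, some deterring set costs at most $48B/K$. If $B\ge\min_ig_i$, this set is nonempty, and the leader's optimal profit in both settings of [4] lies between $(1-48/K)B$ and $B$.

Deterrence is therefore cheap for the firm as a whole. Nevertheless, it may require a facility that earns almost nothing in relation to its cost. To see this, take the instance of Theorem 1 with the parameter $K^2$ and multiply all costs of the leader by $K$.

**Corollary 1.** *For every integer $K\ge1$, there is an instance with site-dependent costs and $g_i=Kf_i$ for all $i\in I$ that has the following two properties. Some deterring set brings the leader a profit of at least $(1-48/K)B$. Every deterring set contains a facility that recovers less than the fraction $1/K$ of its fixed cost.*

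Next, take $b_j=1$, $f_i=t$, and $g_i=u$. Then (1) and (2) define the $(t,u)$-stable menus of [8]. Completing the lists and applying Theorem 3, we improve the linear bounds of [7, 8].

**Corollary 2.** *There is an absolute constant $C'$ such that every menu selection problem with $m$ public goods, with complete or partial preference lists, has a $(t,u)$-stable menu whenever $u\ge C't\log_2^2(2m)$.*

Two questions remain open. The first is the order of $\kappa(m)$ between the bounds of Theorems 1 and 3. The second is whether a constant advantage suffices when all sites have the same costs, as in [8]. Our construction does not decide this. It needs an anchor client whose income is enough to force a small site open but too little to support a large one, and this is impossible with equal costs. Theorem 1 does show that a constant bound for equal costs, if one exists, cannot extend to site-dependent costs.
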